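\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\med}{med}

\title{\textbf{Random-Utility Rigidity of Structured Perturbed Utility Models:\\
Sharp Bounds and a Characterization of the GEV Family}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Perturbed Utility Models (PUMs) are easy to evaluate when their perturbation is a sum over alternatives, nests, or other blocks. We determine how much of this flexibility is compatible with random-utility maximization. Consider $K$ blocks with unrelated, continuous, strictly convex perturbations. If the model is within total variation $\zeta$ of random utility, then the blocks respond to utility exponentially, with one common scale, up to errors whose squares sum to $O(1+K\zeta)$. The errors are uniform over shares bounded away from one, and the order is sharp for every $K\ge2$ and $\zeta$. No smoothness, symmetry, or additive noise is assumed. Under exact random utility, the total squared departure from logit is therefore bounded independently of the number of blocks.

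We then derive exact characterizations. A perturbation defines an additive random-utility model under every number of replications if and only if it is the conjugate of a Generalized Extreme Value (GEV) generator. For tree-structured perturbations, only nested logit remains. If the nests are fixed and the number of alternatives within them grows, random utility holds exactly for mixed logit with nest-level error components. The bound also limits what can be gained by learning an additive perturbation from a random-utility population.

\medskip\noindent
\textbf{Keywords:} Discrete choice models; Perturbed utility models; Random utility; Generalized extreme value; Perturbation learning
\end{abstract}

\section{Introduction}

Random-utility models interpret choice shares as the decisions of a population of utility maximizers (Block and Marschak, 1960). This interpretation underlies much of applied welfare analysis, and the standard extensions of the Multinomial Logit (MNL) model were designed to preserve it. They include nested logit (Williams, 1977; Daly and Zachary, 1978), the Generalized Extreme Value (GEV) family (McFadden, 1978), and mixed logit (McFadden and Train, 2000).

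Perturbed Utility Models (PUMs) offer another source of flexibility. Their choice probabilities maximize expected utility minus a convex perturbation (Fudenberg, Iijima, and Strzalecki, 2015). When the perturbation separates across alternatives or nests, probabilities can be computed by scalar normalization searches. Lin, Yin, and Liu (2026) exploit this structure to estimate PUMs with a Fenchel--Young criterion and to learn leaf and nest penalties from data. They observe that entropic penalties reproduce nested logit, while other penalties can leave the GEV family and may lack a random-utility interpretation. This raises a basic question: how far can a structured PUM depart from logit while still describing utility maximizers?

Earlier work shows that the two frameworks differ. Regular additive random-utility models are PUMs, and the converse holds for two alternatives (Hofbauer and Sandholm, 2002; Feng, Li, and Wang, 2017). With four or more alternatives, additive noise cannot generate the logarithmic barrier (Hofbauer and Sandholm, 2002) or Tsallis entropy with exponent in $(0,1)$ (Kim and Tewari, 2019). A recent preprint examines the entmax family (arXiv:2612.17151). Fudenberg et al.\ (2015) and Ruan et al.\ (2022) show that separable PUMs and random-utility models do not contain one another. These results concern particular perturbations or establish non-inclusion. A learned perturbation has no prescribed form, can vary across nests, and fits only approximately, so it calls for a quantitative statement about the whole class.

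In this paper, we give such a statement. We allow $K$ blocks, each with its own convex perturbation and with unrestricted interactions inside it. If the model is within $\zeta$ of random utility, the squared deviations of the block responses from a common logit response sum to at most $C(1+K\zeta)$. Two constructions show that both terms are necessary. The bound applies at every node of a tree and includes the marginal distribution models of Natarajan, Song, and Teo (2009). We are not aware of an earlier bound of this kind.

Letting the choice set grow turns the bound into characterizations of the classical families. Adding blocks forces an additive random-utility PUM to be GEV, and a tree-structured one to be nested logit. Adding alternatives within fixed nests forces mixed logit. Yellott (1977) and Gul, Natenzon, and Pesendorfer (2014) also use duplicates or rich choice sets, but derive logit from invariance or independence axioms. Here no such axiom is imposed.

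The proof recovers a quadratic form from choice probabilities, in the spirit of Lehmann's (1951) two-sample identity and of quasirandomness arguments (Chung, Graham, and Wilson, 1989). We combine the resulting Bessel inequality with a population of low-probability blocks that measures the responses of the others. This step removes any need for derivatives. Hyers's (1941) stability argument then yields the exponential form.

Section~\ref{sec:found} defines the model and its distance from random utility. Section~\ref{sec:finite} states the bound, its implications for perturbation learning, and its sharpness. Section~\ref{sec:exact} gives the exact characterizations, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app:proofs}.

\section{Foundations of Block-Separable Perturbed Utility Models}\label{sec:found}

\subsection{The Model and Its Instances}

For a finite set $A$, write $|q|=\sum_{i\in A}q_i$ and $\Delta^-(A)=\{q\in\R^A_+:|q|\le1\}$. Let the finite choice set $\cC$ be partitioned into blocks $\cC_1,\dots,\cC_K$, and let $q_s$ be the restriction of $q$ to $\cC_s$.

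\begin{definition}[Block-Separable PUM]
A perturbation is \textbf{block separable} if $\Lambda(q)=\sum_{s=1}^K\Lambda_s(q_s)$, where
\begin{itemize}
\item[(A1)] each $\Lambda_s$ is finite, continuous, and strictly convex on $\Delta^-(\cC_s)$, and $\Lambda_s(0)=0$.
\end{itemize}
For utilities $V\in\R^{\cC}$ and a nonempty menu $S\subseteq\cC$, the choice probabilities are
\begin{equation}\label{eq:pum}
p(V;S)=\argmax\{q^\top V-\Lambda(q):\ q\ge0,\ |q|=1,\ q_i=0\text{ for }i\notin S\}.
\end{equation}
\end{definition}

Singleton blocks give additive PUMs with alternative-specific penalties, including sparse ones. A tree-structured PUM adds convex penalties on nest shares to strictly convex leaf penalties. With finite continuous penalties, it is block separable over the subtrees below the root. More generally, on menus inside any one nest, it is block separable over the children of that nest.

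Menus add no information to a model with a fixed choice set. Since $\Lambda$ is bounded and continuous, $p(V;S)$ is the limit of $p(\cdot\,;\cC)$ as the utilities outside $S$ tend to $-\infty$.

\subsection{Distance from Random Utility}

For a distribution $\mathsf P$ over strict rankings of $\cC$, let $r_{\mathsf P}(S)$ be the distribution of the best alternative in $S$. Define
\[
\zeta(\Lambda)=\sup_{V\in\R^{\cC}}\ \min_{\mathsf P}\ \max_{S}\ \tfrac12\|p(V;S)-r_{\mathsf P}(S)\|_1 .
\]
The model is \emph{consistent with random utility} if $\zeta(\Lambda)=0$. This requirement is weak, because the ranking distribution may depend on $V$ in any way.

The model is an \emph{additive random-utility model} (ARUM) if one real random vector $Z$ satisfies
$p_i(V;\cC)=\Pr(V_i+Z_i>V_j+Z_j\text{ for all }j\ne i)$
for all $i$ and $V$. Taking limits gives the same formula on every menu. Hence ties have probability zero, and every ARUM has $\zeta(\Lambda)=0$.

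\subsection{Block Responses}

Given a nonempty available set $A\subseteq\cC_s$ and utilities $V\in\R^A$, the \emph{response} of block $s$ is
\[
m(v)=\Big|\argmax_{q\in\Delta^-(A)}\{q^\top(V+v\one)-\Lambda_s(q)\}\Big|,\qquad v\in\R.
\]
Let $\cM_s$ be the set of all such responses, as $A$ and $V$ vary.

\begin{lemma}[Scalar Normalization]\label{lem:norm}
Every response is continuous and nondecreasing, with limits $0$ and $1$, and $\cM_s$ is closed under translation. Suppose a menu meets exactly the blocks in $T$, with responses $m_s$ and choice shares $y_s$. For every $v$, the numbers $y_s-m_s(v)$, $s\in T$, are all nonnegative or all nonpositive. Consequently:
\begin{enumerate}
\item[(a)] $\sum_{s\in T}|y_s-m_s(v)|=|1-\sum_{s\in T}m_s(v)|$;
\item[(b)] if $T$ is the disjoint union of $D$ and $B$, the total share of $D$ lies between $\sum_{s\in D}m_s(v)$ and $1-\sum_{s\in B}m_s(v)$.
\end{enumerate}
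\end{lemma}

In MNL and nested logit, every response equals $\min\{1,e^{(v+I)/\mu}\}$, where $\mu$ is a common scale and $I$ is an inclusive value. Fix $\theta\in(0,1/4]$ and define the \emph{deviation of block $s$ from logit} by
\begin{equation}\label{eq:dev}
\eps_s(\mu)=\sup_{m\in\cM_s}\ \min_{I\in\R}\ \sup_{0<y\le1-\theta}|m(\mu\log y-I)-y|.
\end{equation}
The minimum is attained. The inner supremum is continuous in $I$, is at most $1/2$ when the two curves agree at $y=1/2$, and has lower limit at least $1-\theta$ as $|I|\to\infty$.

\section{Rigidity in a Finite Choice Set}\label{sec:finite}

\subsection{The Main Bound}

\begin{theorem}[Random-Utility Rigidity]\label{thm:main}
For each $\theta\in(0,1/4]$ there is a constant $C_\theta$ with the following property. For every $K$ and every block-separable PUM with $K$ blocks, there is a scale $\mu>0$ such that
\[
\sum_{s=1}^K\eps_s(\mu)^2\le C_\theta\,\{1+K\zeta(\Lambda)\}.
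\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The constant does not depend on the number of blocks, their sizes, or their perturbations. When $\zeta(\Lambda)=0$, at most $C_\theta/u^2$ blocks can deviate from logit by more than $u$, however large the choice set. In a tree-structured PUM, restricting menus to one nest cannot increase $\zeta$. The theorem therefore holds at every internal node, with its own scale and with $K$ equal to its number of children.

The source of the rigidity is the scalar normalization itself. Choose utilities so that many groups of blocks each have total response $1/3$ at $v=0$. Any three groups then split the market equally, whatever their composition. Under a random ranking, these equalities make the groups nearly interchangeable. One attractive block must therefore respond like several less attractive ones with the same total share, and this forces an exponential response.

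\subsection{Implications for Perturbation Learning}

\begin{corollary}[Logit Approximation of Block Shares]\label{cor:shares}
Let $\mu$ be as in Theorem~\ref{thm:main}. For a menu meeting the blocks in $T$, let $I_s$ attain the minimum in Eq.~\eqref{eq:dev} for the response of block $s$, and put $\pi_s=e^{I_s/\mu}/\sum_{u\in T}e^{I_u/\mu}$. If $\max_s\pi_s\le1-\theta$, then
\[
\tfrac12\sum_{s\in T}|y_s-\pi_s|\le\sum_{s\in T}\eps_s(\mu).
\]
Averaged over all $T$ of size $r$, the right-hand side is at most $r\sqrt{C_\theta\{\zeta(\Lambda)+1/K\}}$.
\end{corollary}

Each $I_s$ depends only on the alternatives and utilities in block $s$. For singleton blocks, we may take $I_s$ to be $V_s$ plus a constant, so that $\pi$ is MNL with alternative-specific constants.

Suppose that a population follows any random-utility model, and that a learned additive PUM reproduces its choices within total variation $\eta$ at all menus and utilities. Then $\zeta(\Lambda)\le\eta$. By Corollary~\ref{cor:shares}, MNL already has error $O(\sqrt{\eta+1/K})$ on average over menus of a fixed size, wherever its shares are at most $1-\theta$. In this sense, learning an additive perturbation on a large choice set can at best square the error of MNL. A richer dictionary or a larger sample cannot change this.

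\subsection{Sharpness}

\begin{theorem}[Matching Lower Bound]\label{thm:sharp}
There is an absolute constant $c>0$ such that, for all $\theta\in(0,1/4]$, $K\ge2$, and $\zeta_0\in[0,1]$, some PUM with $K$ singleton blocks satisfies
\[
\zeta(\Lambda)\le\zeta_0
\qquad\text{and}\qquad
\inf_{\mu>0}\sum_{s=1}^K\eps_s(\mu)^2\ge c\,(1+K\zeta_0).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

The constant term comes from an exact ARUM with one non-logit alternative. The second term comes from an ARUM with independent shocks that violates independence of irrelevant alternatives at order $\gamma$, yet is matched by an additive PUM to order $\gamma^2$ on all menus. Thus the squaring of the error can be attained.

\section{Exact Characterizations}\label{sec:exact}

A specification is usually intended for choice sets of many sizes. A choice set can grow by acquiring more blocks or by acquiring more alternatives within its nests. The two cases lead to different classical families.

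\subsection{Many Blocks: The GEV Family}

Let $\Lambda_0$ satisfy (A1) on $\Delta^-(A)$, and let $\Lambda_0^{\oplus K}$ be the PUM with $K$ copies of this block. The copies share a perturbation but have unrestricted utilities.

A \emph{GEV generator with scale $\mu>0$} is a function $W:\R^A\to(0,\infty)$ such that $W(V+c\one)=e^{c/\mu}W(V)$ and $z\mapsto\exp\{-W(-z)\}$ is a distribution function. This is McFadden's (1978) homogeneous generator, written in utility coordinates.

\begin{theorem}[Characterization of GEV]\label{thm:gev}
\leavevmode
\begin{enumerate}
\item[(a)] If $\Lambda_0^{\oplus K}$ is consistent with random utility for every $K$, then for some $\mu>0$,
\begin{equation}\label{eq:hom}
\Lambda_0(tq)=t\Lambda_0(q)+\mu|q|\,t\log t,\qquad q\in\Delta^-(A),\ 0<t\le1.
\end{equation}
\item[(b)] $\Lambda_0^{\oplus K}$ is an ARUM for every $K$ if and only if
\begin{equation}\label{eq:conj}
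\Lambda_0(q)=\sup_{V\in\R^A}\{q^\top V-\mu W(V)\},\qquad q\in\Delta^-(A),
\end{equation}
for a differentiable GEV generator $W$ with scale $\mu$. The choice probabilities are then $\nabla\{\mu\log\sum_sW(V_s)\}$, generated by GEV shocks that are independent across blocks.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:gev}.
\end{proof}

Equation~\eqref{eq:hom} is the scaling property of the generalized entropies of Fosgerau et al.\ (2020), and sufficiency in (b) is standard conjugate duality. The content of the theorem is necessity. Neither extreme-value shocks nor independence across blocks is assumed.

\subsection{Nest Penalties: Nested Logit}

Let $\cN$ be a family of distinct nonempty subsets of $A$ that contains all singletons. The nests may overlap. Write $q(E)=\sum_{i\in E}q_i$ and consider
\[
\Lambda_0(q)=\sum_{E\in\cN}\Phi_E(q(E)),
\]
where each $\Phi_E$ is continuous and convex on $[0,1]$, vanishes at zero, and is strictly convex if $E$ is a singleton. The family is a \emph{tree} if any two nests are disjoint or ordered by inclusion.

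\begin{theorem}[Characterization of Nested Logit]\label{thm:nest}
If $\Lambda_0^{\oplus K}$ is consistent with random utility for every $K$, then, up to a linear function,
\begin{equation}\label{eq:ent}
\Lambda_0(q)=\sum_{E\in\cN}c_E\,q(E)\log q(E),\qquad c_E\ge0,\qquad\sum_{E\ni i}c_E=\mu\ \text{ for all }i.
\end{equation}
Moreover, the relation of sharing a nest with $c_E>0$ is transitive. If $\cN$ is a tree, Eq.~\eqref{eq:ent} is also sufficient, and the model is nested logit with scales that do not increase down the tree.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:nest}.
\end{proof}

Equation~\eqref{eq:ent} is the form used in the inverse product differentiation logit model of Fosgerau, Monardo, and de Palma (2024), who note that overlapping nests can produce complementarity. Here the form is derived from arbitrary penalties.

The copies need not be built into the specification. Place alternatives on a line, with a common leaf penalty and a penalty $\Phi(q_i+q_{i+1})$ on each adjacent pair. Separated windows of three alternatives are copies of one block. By transitivity, the model is consistent with random utility at every length only if $\Phi$ is linear.

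\subsection{Many Alternatives per Nest: Mixed Logit}

Finally, fix $G$ groups with $n$ alternatives each, and let $g(i)$ be the group of alternative $i$. In Eq.~\eqref{eq:pum}, use
\begin{equation}\label{eq:groups}
\Lambda(q)=\sum_ih(q_i)+\Psi(y_1,\dots,y_G),
\end{equation}
where $y_g$ is the share of group $g$, $h$ satisfies (A1), and $\Psi$ is any continuous convex function on the simplex. This covers a fixed tree with node-specific nest penalties, as well as non-tree interactions among nests.

\begin{theorem}[Characterization of Error-Component Mixed Logit]\label{thm:mixed}
The model in Eq.~\eqref{eq:groups} is consistent with random utility for every $n$ if and only if there are $\mu>0$ and a random vector $\xi\in\R_+^G$ with $|\xi|=1$ such that, for every $n$, every $V$, and every menu $S$ meeting all groups,
\begin{equation}\label{eq:mixed}
p_i(V;S)=\E\left[\frac{\xi_{g(i)}e^{V_i/\mu}}{\sum_{j\in S}\xi_{g(j)}e^{V_j/\mu}}\right],\qquad i\in S.
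\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:mixed}.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

This paper determines, up to constants, how far the block responses of a separable PUM can depart from logit at a given distance from random utility. The scalar normalization that makes these models inexpensive to evaluate also confines their random-utility members. As the choice set grows, those members reduce to the GEV, nested logit, and mixed logit families in the senses of Section~\ref{sec:exact}. A learned perturbation that departs substantially from logit in many sibling blocks therefore describes behavior that no random-utility population produces.

The results have limits. The constant $C_\theta$ is large and has not been optimized, so the bound is uninformative for nodes with few children, including three-mode applications such as Swissmetro. Theorem~\ref{thm:main} controls block shares and does not bound shares within a block. It also uses unrestricted utilities, and a version for a bounded utility range would be useful. Finally, when $\zeta(\Lambda)=0$, we do not know whether the sum of the deviations, without squaring, is bounded as well.

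\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Armstrong, M., and Vickers, J. (2015). Which demand systems can be generated by discrete choice? \emph{Journal of Economic Theory}, 158.
\item Berg, C., Christensen, J. P. R., and Ressel, P. (1984). \emph{Harmonic Analysis on Semigroups}. Springer.
\item Block, H. D., and Marschak, J. (1960). Random orderings and stochastic theories of responses. In \emph{Contributions to Probability and Statistics}. Stanford University Press.
\item Chung, F. R. K., Graham, R. L., and Wilson, R. M. (1989). Quasi-random graphs. \emph{Combinatorica}, 9.
\item Daly, A., and Zachary, S. (1978). Improved multiple choice models. In \emph{Determinants of Travel Choice}. Saxon House.
\item Feng, G., Li, X., and Wang, Z. (2017). On the relation between several discrete choice models. \emph{Operations Research}, 65. Earlier version: arXiv:1503.01854.
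\item Fosgerau, M., Melo, E., de Palma, A., and Shum, M. (2020). Discrete choice and rational inattention: A general equivalence result. \emph{International Economic Review}, 61.
\item Fosgerau, M., Monardo, J., and de Palma, A. (2024). The inverse product differentiation logit model. \emph{American Economic Journal: Microeconomics}, 16.
\item Fudenberg, D., Iijima, R., and Strzalecki, T. (2015). Stochastic choice and revealed perturbed utility. \emph{Econometrica}, 83.
\item Gul, F., Natenzon, P., and Pesendorfer, W. (2014). Random choice as behavioral optimization. \emph{Econometrica}, 82.
\item Hofbauer, J., and Sandholm, W. H. (2002). On the global convergence of stochastic fictitious play. \emph{Econometrica}, 70.
\item Hyers, D. H. (1941). On the stability of the linear functional equation. \emph{Proceedings of the National Academy of Sciences}, 27.
\item Kim, B., and Tewari, A. (2019). On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. \emph{NeurIPS}. arXiv:1902.00610.
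\item Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. \emph{Annals of Mathematical Statistics}, 22.
\item Lin, X., Yin, Y., and Liu, T. (2026). Fenchel--Young estimators of perturbed utility models. arXiv:2602.21376.
\item McFadden, D. (1978). Modelling the choice of residential location. In \emph{Spatial Interaction Theory and Planning Models}. North-Holland.
\item McFadden, D., and Train, K. (2000). Mixed MNL models for discrete response. \emph{Journal of Applied Econometrics}, 15.
\item Natarajan, K., Song, M., and Teo, C.-P. (2009). Persistency model and its applications in choice modeling. \emph{Management Science}, 55.
\item Ruan, Y., Li, X., Murthy, K., and Natarajan, K. (2022). A nonparametric approach with marginals for modeling consumer choice. arXiv:2208.06115.
\item Verboven, F. (1996). The nested logit model and representative consumer theory. \emph{Economics Letters}, 50.
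\item \emph{When can entmax be sampled by additive score noise?} (2026). arXiv:2612.17151.
\item Williams, H. C. W. L. (1977). On the formation of travel demand models and economic evaluation measures of user benefit. \emph{Environment and Planning A}, 9.
\item Yellott, J. I. (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology}, 15.
\end{list}}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC-\arabic{equation}}
\begin{center}\Large Electronic Companion\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:norm}}

The maximizer defining $m(v)$ is unique, so it is continuous by the maximum theorem. Adding the optimality inequalities at $v$ and $v'$ gives $(v-v')\{m(v)-m(v')\}\ge0$. The objective is $v|q|$ plus a bounded function, which gives the limits. Replacing $V$ by $V+c\one$ translates the response.

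The sign claim is trivial if $|T|=1$. Otherwise some $v^*$ satisfies $\sum_sm_s(v^*)=1$. The block maximizers at $v^*$ are then jointly feasible in Eq.~\eqref{eq:pum} and maximize its Lagrangian, so $y_s=m_s(v^*)$. Monotonicity gives the sign claim. Summing over $T$ gives (a), and summing separately over $D$ and $B$ gives (b).

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix an integer $k\ge\max\{20,2/\theta\}$, write $\zeta=\zeta(\Lambda)$, and put
\[
\sigma=\frac1k,\qquad x=\frac\sigma4,\qquad\alpha=\frac{1-x}2,\qquad
\rho_*=\frac{1-2\sigma}{\alpha}\in\Big(\frac95,2\Big),\qquad
\delta=\sqrt{\zeta+1/K}.
\]
Constants denoted by $C$ depend only on $k$. We must show $\sum_s\eps_s(\mu)^2\le CK\delta^2$. Since $\eps_s\le1$, we may assume that $\delta$ is below any prescribed constant depending on $k$. In particular, $K$ is large and $\zeta\le x/4$.

To \emph{configure} block $s$ is to select $m\in\cM_s$, together with an available set and utilities that generate it. Given $t\ge0$, a configured block has masses
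\[
a_s=m(0),\qquad b_s=m(t)\ge a_s .
\]
By translation, $a_s$ can be given any value in $(0,1)$. A \emph{bundle} $B$ is a set of configured blocks, with total masses $a(B)$ and $b(B)$.

A configuration of distinct blocks extends to a single utility vector. Hence one random ranking is accurate within $\zeta$ on all menus formed from those blocks. We rank the blocks by their best available alternatives.

The first lemma shows that bundles with equal $a$-mass have nearly equal $b$-mass.

\begin{lemma}[Comparison by Probes]\label{lem:probe}
Let $n$ be a positive multiple of $8k$. Let $R$ consist of $2n$ configured blocks, called probes, with $a_l=1/n$ and $b_l\le2/n$. Let $B_1,\dots,B_J$ be disjoint bundles outside $R$ with $a(B_j)=\alpha$. Put $\tilde b_j=\min\{b(B_j),1-\sigma\}$, with average $\bar b$. Then, for a constant $C_1$ depending only on $k$,
\[
\sum_{j=1}^J(\tilde b_j-\bar b)^2\le C_1(1+J\zeta+J/n).
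\]
\end{lemma}

\begin{proof}
Assume $J\ge2$. Let $N_j$ be the number of probes ranked above every block of $B_j$. For $1\le r\le2n$, put $u_{rj}=\Pr(N_j\ge r)$, and let $\bar u_r$ be its average over $j$.

\emph{Menus of total $a$-mass one.} Draw a uniform subset $D\subseteq R$ of size $xn$, independently of the ranking. Given the ranking, the best member of $D$ is the $r$th best probe with probability $w_r=\binom{2n-r}{xn-1}/\binom{2n}{xn}$. We have $w_1=x/2$, and $w_{r+1}/w_r=1-(xn-1)/(2n-r)\ge1-x$ for $r\le n$. Thus
\[
w_r\ge\tfrac x2(1-x)^{r-1},\qquad r\le n.
\]
Let $\chi_j$ indicate that the best member of $D$ is above every block of $B_j$. For $j\ne j'$, the menu $D\cup B_j\cup B_{j'}$ has $a$-mass $x+2\alpha=1$. By Lemma~\ref{lem:norm}, the share of $D$ is exactly $x$, so
\begin{equation}\label{eq:gram}
|\E\chi_j\chi_{j'}-x|\le\zeta .
\end{equation}
For a unit vector $c\in\R^J$ with $\sum_jc_j=0$, Jensen's inequality and Eq.~\eqref{eq:gram} give
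\[
w_r\Big(\sum_jc_ju_{rj}\Big)^2\le\E\Big(\sum_jc_j\chi_j\Big)^2
=\sum_{j,j'}c_jc_{j'}(\E\chi_j\chi_{j'}-x)\le1+J\zeta .
\]
Therefore $\sum_j(u_{rj}-\bar u_r)^2\le(1+J\zeta)/w_r$ for $r\le n$. Define $d_j=\sum_r(1-x)^{r-1}|u_{rj}-\bar u_r|$. Minkowski's inequality, with the trivial bound for $r>n$, yields
\[
\|d\|_2\le\sqrt{\frac{2(1+J\zeta)}x}\sum_{r\ge1}(1-x)^{(r-1)/2}+\frac{\sqrt J(1-x)^n}x .
\]
Hence $\|d\|_2^2\le C(1+J\zeta+J/n)$.

Equation~\eqref{eq:gram} also gives $x-\zeta\le\E\chi_j\le w_1+u_{2j}$, so $\bar u_2\ge x/4$. Let $F_j(z)=\sum_r(1-z)^{r-1}u_{rj}$, with average $\bar F$. For $x\le z\le z'\le1$,
\begin{equation}\label{eq:slope}
|F_j(z)-\bar F(z)|\le d_j,\qquad\bar F(z)-\bar F(z')\ge\tfrac x4(z'-z).
\end{equation}

\emph{Menus of total $b$-mass near one.} Put $\kappa=b(R)\in[2,4]$ and $z_j=(1-\tilde b_j)/\kappa\in[x,1/2]$. Form $D_j$ by including each probe independently with probability $z_j$. The best block of $D_j\cup B_j$ lies in $D_j$ with probability $z_jF_j(z_j)$. The mass $b(D_j)$ has mean $\kappa z_j$ and variance at most $2/n$.

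By Lemma~\ref{lem:norm}(b) at $v=t$, the share of $D_j$ lies between $b(D_j)$ and $1-b(B_j)$. The latter is at most $\kappa z_j$, with equality if $\tilde b_j<1-\sigma$. Take expectations and put $\gamma=(\zeta+\sqrt{2/n})/x$. Then
\[
F_j(z_j)\le\kappa+\gamma\ \text{ for all }j,\qquad F_j(z_j)\ge\kappa-\gamma\ \text{ if }\tilde b_j<1-\sigma .
\]
If $\tilde b_j>\tilde b_{j'}$, the second inequality applies to $j'$, and Eq.~\eqref{eq:slope} gives
\[
\tfrac x{16}(\tilde b_j-\tilde b_{j'})\le\bar F(z_j)-\bar F(z_{j'})\le d_j+d_{j'}+2\gamma .
\]
Thus $\sum_j(\tilde b_j-\bar b)^2=J^{-1}\sum_{j<j'}(\tilde b_j-\tilde b_{j'})^2\le C(\|d\|_2^2+J\gamma^2)$, which proves the lemma.
\end{proof}

The second lemma is a bounded-interval form of Hyers's theorem.

\begin{lemma}\label{lem:hyers}
Let $f$ be bounded on $[0,L]$, with $|f(a+a')-f(a)-f(a')|\le\eta$ whenever $a,a'\ge0$ and $a+a'\le L$. Then $|f(a)-af(L)/L|\le3\eta$ on $[0,L]$.
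\end{lemma}

\begin{proof}
Subtract a linear function so that $f(L)=0$. For $a\le L/2$, we have $|f(a)|\le(\|f\|_\infty+\eta)/2$. For $a>L/2$, we have $|f(a)|\le|f(L-a)|+\eta$. Hence $\|f\|_\infty\le\|f\|_\infty/2+3\eta/2$.
\end{proof}

Below, $\med$ denotes the $\lceil K/2\rceil$th smallest of $K$ numbers. At least $K/2$ of the numbers lie weakly on each side of it. We can therefore choose up to $K/2$ distinct blocks greedily, requiring each to lie on a specified side of a specified median.

\paragraph{Step 1: Probes are available.}
Fix an integer $J_0>4C_1/\sigma^2$. Let $n$ be the largest multiple of $8k$ not exceeding $K/(16+2J_0)$. Then $2n\le K/8$ and $K/n\le C$. For each block, fix $m_s^0,m_s^1\in\cM_s$ with $m_s^0(0)=\alpha$ and $m_s^1(0)=1/n$. The functions
\[
\rho(t)=\med_s m_s^0(t)/\alpha,\qquad\omega(t)=\med_s m_s^1(t)
\]
are continuous and nondecreasing. Since $\rho(0)=1$ and $\rho(t)\to1/\alpha>\rho_*$, there is $\tau>0$ with $\rho(\tau)=\rho_*$.

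We claim that $\omega(\tau)\le2/n$. Otherwise $\omega(t)=2/n$ for some $t\in(0,\tau)$. At this $t$, choose disjointly:
\begin{itemize}
\item $2n$ probes, configured by $m_s^1$, with $m_s^1(t)\le2/n$;
\item $J_0$ bundles of $\alpha n$ blocks each, configured by $m_s^1$, with $m_s^1(t)\ge2/n$;
\item $J_0$ single-block bundles, configured by $m_s^0$, with $m_s^0(t)\le\alpha\rho(t)\le1-2\sigma$.
\end{itemize}
This uses at most $(2+J_0)n\le K/2$ blocks. Each large bundle has $b$-mass at least $2\alpha>1-\sigma$, so its truncated mass is $1-\sigma$. Hence $\sum_j(\tilde b_j-\bar b)^2\ge J_0\sigma^2/2>2C_1$. For small $\delta$, Lemma~\ref{lem:probe} bounds this sum by $2C_1$, a contradiction.

Thus, for each $t\in[0,\tau]$, at least $K/2$ blocks can serve as probes. Lemma~\ref{lem:probe} then applies to any disjoint bundles of $a$-mass $\alpha$ that use at most $3K/8$ blocks, with right-hand side at most $CK\delta^2$.

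\paragraph{Step 2: Small bundles grow by a common factor.}
Fix $t\in[0,\tau]$ and put $b_0=\alpha\rho(t)\le1-2\sigma$. Consider disjoint bundles of $a$-mass $\alpha$, each with at most three blocks, that use at most $K/8$ blocks in total. We claim that
\begin{equation}\label{eq:bundles}
\sum_j\{b(B_j)-b_0\}^2\le CK\delta^2 .
\end{equation}
Adjoin $\lfloor K/8\rfloor$ single-block bundles with $m_s^0(t)\ge b_0$, and as many with $m_s^0(t)\le b_0$. Apply Step 1 to the enlarged family. In one of the two added groups, every truncated mass is at distance at least $|\bar b-b_0|$ from $\bar b$. Hence $|\bar b-b_0|\le C\delta$, and so $\sum_j(\tilde b_j-b_0)^2\le CK\delta^2$. If $B_j$ is truncated, then $|\tilde b_j-b_0|\ge\sigma$ and $b(B_j)\le3$. Thus $|b(B_j)-b_0|\le(3/\sigma)|\tilde b_j-b_0|$ in all cases, which proves Eq.~\eqref{eq:bundles}.

\paragraph{Step 3: Growth is linear in the initial mass.}
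Keep $t$ fixed. For each $s$ and $a\in(0,\alpha]$, choose a response with value $a$ at zero, using $m_s^0$ when $a=\alpha$. Let $f_s(a)$ be its value at $t$. Put $f(a)=\med_sf_s(a)$ and $f_s(0)=f(0)=0$. Note that $f(\alpha)=b_0$.

Let $a,a',a''\ge0$ have sum $\alpha$. Form $\lfloor K/24\rfloor$ disjoint bundles with these three $a$-masses, omitting zero masses. Choose all their blocks on the upper side of the corresponding medians, and then repeat with the lower side. Equation~\eqref{eq:bundles} gives
\[
|f(a)+f(a')+f(a'')-b_0|\le C\delta .
\]
Comparing the triples $(a,a',a'')$ and $(a+a',0,a'')$ shows that $f$ is additive within $C\delta$. By Lemma~\ref{lem:hyers}, $|f(a)-\rho(t)a|\le C\delta$ on $[0,\alpha]$.

Now take at most $K/16$ blocks, configured arbitrarily subject to $a_s\le\alpha$. If $a_s<\alpha$, pair block $s$ with a new block $s'$ of $a$-mass $\alpha-a_s$. Choose $s'$ so that $f_{s'}(\alpha-a_s)-f(\alpha-a_s)$ weakly has the sign of $b_s-\rho(t)a_s$. If $a_s=\alpha$, leave the block alone. The resulting bundle $B$ satisfies
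\[
|b_s-\rho(t)a_s|\le|b(B)-b_0|+C\delta .
\]
Sum the squares using Eq.~\eqref{eq:bundles}, and cover all blocks by at most $32$ such sets. The configurations were arbitrary and can be chosen separately for each block, so we may take suprema term by term. By translation invariance,
\begin{equation}\label{eq:linear}
\sum_s\Big(\sup\big\{|m(v+t)-\rho(t)m(v)|:m\in\cM_s,\ m(v)\le\alpha\big\}\Big)^2\le CK\delta^2,\qquad t\in[0,\tau].
\end{equation}

\paragraph{Step 4: The growth factor is exponential.}
Let $t,t'\ge0$ with $t+t'\le\tau$. By Eq.~\eqref{eq:linear}, some block has supremum at most $C\delta$ at each of $t$, $t'$, and $t+t'$. Take a response of this block with $m(0)=\alpha/3$. Then $m(t)\le2\alpha/3+C\delta\le\alpha$, so $m(t+t')$ can be estimated in one step or in two. This gives $|\rho(t+t')-\rho(t)\rho(t')|\le C\delta$.

Since $1\le\rho\le2$ on $[0,\tau]$, Lemma~\ref{lem:hyers} applies to $\log\rho$. With $\mu=\tau/\log\rho_*$, it gives $|\rho(t)-e^{t/\mu}|\le C\delta$. Define
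\[
\eta_s(t)=\sup\big\{|m(v+t)-e^{t/\mu}m(v)|:m\in\cM_s,\ m(v)\le\alpha\big\}.
\]
Then $\sum_s\eta_s(t)^2\le CK\delta^2$ for every $t\in[0,\tau]$. Each $\eta_s$ is bounded and lower semicontinuous on $[0,\tau]$, so $\bar\eta_s=\tau^{-1}\int_0^\tau\eta_s(t)\,dt$ is defined. Jensen's inequality gives $\sum_s\bar\eta_s^2\le CK\delta^2$.

\paragraph{Step 5: Uniform approximation.}
Take any $m\in\cM_s$ and translate it so that $m(0)=\alpha$. Put $\phi(v)=e^{-v/\mu}m(v)$ and $H(v)=|m(v)-\alpha e^{v/\mu}|$. For $v\in[-\tau/2,0]$ and $w\in[-\tau,-\tau/2]$,
\[
|\phi(v)-\phi(0)|\le|\phi(v)-\phi(w)|+|\phi(0)-\phi(w)|\le2\eta_s(v-w)+2\eta_s(-w).
\]
Averaging over $w$ gives $H\le8\bar\eta_s$ on $[-\tau/2,0]$. For $v\le-\tau/2$, the bound $\rho_*^{-1/2}\le3/4$ gives
\[
H(v)\le\tfrac34\{H(v+\tau/2)+\eta_s(\tau/2)\}.
\]
By induction, $H\le8\bar\eta_s+3\eta_s(\tau/2)$ on $(-\infty,0]$. For $v\in[0,\tau]$, we have $H(v)\le2H(v-\tau)+\eta_s(\tau)$. Finally, $\alpha e^{\tau/\mu}=1-2\sigma\ge1-\theta$, so $v\le\tau$ covers the range in Eq.~\eqref{eq:dev}. Therefore
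\[
\eps_s(\mu)\le16\bar\eta_s+6\eta_s(\tau/2)+\eta_s(\tau).
\]
Squaring and summing over $s$ completes the proof.

\subsection{Proof of Corollary~\ref{cor:shares}}

Put $v=-\mu\log\sum_{u\in T}e^{I_u/\mu}$. Then $v=\mu\log\pi_s-I_s$, so $|m_s(v)-\pi_s|\le\eps_s(\mu)$. By Lemma~\ref{lem:norm}(a),
$\sum_s|y_s-m_s(v)|=|\sum_s\{\pi_s-m_s(v)\}|\le\sum_{s\in T}\eps_s(\mu)$.
The triangle inequality gives the first claim. The average over $T$ equals $(r/K)\sum_s\eps_s(\mu)$, and Cauchy--Schwarz gives the second.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Suppose a response of block $s$ has an inverse $g$ on $(0,1)$ that is $18$-Lipschitz on $[1/16,9/16]$. If $\eps_s(\mu)\le1/16$, then $g(y)$ is within $18\eps_s(\mu)$ of $\mu\log y-I$ at $y=1/8,1/4,1/2$. Hence, for every $\mu$,
\begin{equation}\label{eq:test}
\eps_s(\mu)\ge\min\Big\{\frac1{16},\ \frac{|g(1/8)-2g(1/4)+g(1/2)|}{72}\Big\}.
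\end{equation}

\paragraph{The constant term.}
Let $\Lambda_1(q)=q\log q+(1-q)\log(1-q)$, and let $\Lambda_s(q)=q\log q-q$ for $s\ge2$. The first inverse response is $\log\{y/(1-y)\}$. Its second difference in Eq.~\eqref{eq:test} is $\log(9/7)$, so $\eps_1(\mu)$ is bounded below by an absolute constant.

Normalize $V_1=0$. For a menu containing alternative $1$ and at least one other, put $T=\sum_{j\in S\setminus\{1\}}e^{V_j}$. Then $p_j=e^{V_j}z$ for $j\ne1$, where $Tz+z/(1+z)=1$. Thus
\[
z=\frac{\sqrt{1+4/T}-1}2=\E\frac1{T+\xi},
\]
where $\xi$ has the Marchenko--Pastur density $(2\pi)^{-1}\sqrt{(4-u)/u}$ on $(0,4)$. The last equality is the standard Stieltjes transform of that law. Menus without alternative $1$ have logit probabilities. The model is therefore an ARUM, with independent Gumbel shocks and the extra shock $\log\xi$ on alternative $1$. Hence $\zeta(\Lambda)=0$.

\paragraph{The term $K\zeta_0$.}
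For $\gamma\in(0,1]$, give every alternative the penalty $\int_0^qg(y)\,dy$, where
\[
g(y)=\log\frac{2y}{1+\sqrt{1+4\gamma y}}=\log y-\gamma y+O(\gamma^2).
\]
The response is $\min\{1,e^v+\gamma e^{2v}\}$, and $0<g'(y)\le1/y$. The second difference in Eq.~\eqref{eq:test} is $-\gamma/8+O(\gamma^2)$. So there are absolute constants $c_0,\gamma_0>0$ such that $\eps_s(\mu)\ge c_0\gamma$ for all $s$ and $\mu$ when $\gamma\le\gamma_0$.

For a menu $S$, put $w_i=e^{V_i}/\sum_{j\in S}e^{V_j}$ and $Q=\sum_{i\in S}w_i^2\le1$. The PUM probabilities are $w_iz+\gamma w_i^2z^2$, where $z+\gamma Qz^2=1$. Therefore
\[
p_i=w_i(1-\gamma Q+\gamma w_i)+O(\gamma^2w_i).
\]
Now let $X_i$ be independent with $\Pr(X_i>u)=e^{-u-\gamma u^2/2}$ for $u\ge0$, and rank by $V_i-\log X_i$. Alternative $i$ is best in $S$ with probability
\[
\int_0^\infty(w_i+\gamma w_i^2u)e^{-u-\gamma Qu^2/2}\,du=w_i(1-\gamma Q+\gamma w_i)+O(\gamma^2w_i),
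\]
by the inequality $|e^{-b}-1+b|\le b^2/2$ for $b\ge0$. All implied constants are absolute, so $\zeta(\Lambda)\le C_0\gamma^2$ for an absolute $C_0$. For $\zeta_0>0$, take $\gamma=\min\{\gamma_0,\sqrt{\zeta_0/C_0}\}$. The sum of squared deviations is then at least a constant times $K\zeta_0$. The better of the two constructions proves the theorem.

\subsection{Proof of Theorem~\ref{thm:gev}}\label{app:gev}

\paragraph{Part (a).}
Fix $\theta$. All copies have the same deviation $\eps(\cdot)$, so Theorem~\ref{thm:main} gives scales $\mu_K$ with $\eps(\mu_K)\to0$. Fix a response $m$, and let $I_K$ attain the minimum in Eq.~\eqref{eq:dev}. If $e^{(v+I_K)/\mu_K}>1-\theta$, monotonicity gives $m(v)\ge1-\theta-\eps(\mu_K)$. Hence $e^{(v+I_K)/\mu_K}\to m(v)$ whenever $m(v)<1-\theta$.

Apply this at points where $m$ equals $1/4$ and $1/2$. It follows that $\mu_K\to\mu\in(0,\infty)$ and that $I_K$ converges. The limit $\mu$ is common to all responses. Both limits are determined by these two points, so they do not depend on $\theta$. Letting $\theta\downarrow0$, the response of the full block at utilities $V$ is
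\[
m(v)=\min\{1,W(V)e^{v/\mu}\},
\]
where $W>0$ and $W(V+c\one)=e^{c/\mu}W(V)$.

Let $\Lambda_0^*(V)=\max_{q\in\Delta^-(A)}\{q^\top V-\Lambda_0(q)\}$. It is differentiable, and its gradient is the maximizer $q(V)$. The function $v\mapsto\Lambda_0^*(V+v\one)$ has derivative $m(v)$ and tends to zero as $v\to-\infty$. Hence $\Lambda_0^*=\mu W$ on the open set $\{|q(V)|<1\}=\{W<1\}$. By homogeneity, $W$ is differentiable everywhere. On $\{W<1\}$ we have $q(V)=\mu\nabla W(V)$, and so $q(V+\mu\log t\,\one)=tq(V)$ for $0<t\le1$.

Every interior point $q$ of $\Delta^-(A)$ equals $q(V)$ for a subgradient $V$ of $\Lambda_0$ at $q$. Then $W(V)=|q|<1$ and
\[
\Lambda_0(tq)=tq^\top(V+\mu\log t\,\one)-\mu tW(V)=t\Lambda_0(q)+\mu|q|\,t\log t .
\]
Continuity extends this identity to the boundary.

\paragraph{Part (b), sufficiency.}
Give the blocks independent shock vectors with distribution function $\exp\{-W(-z)\}$. Maximum utility has distribution function $u\mapsto\exp\{-e^{-u/\mu}\sum_sW(V_s)\}$. Its mean is therefore $\mu\log\sum_sW(V_s)$ plus a constant. In particular, $W$ is convex and nondecreasing. The right and left partial derivatives of the mean are the probabilities of being a maximizer and of being the unique maximizer. Since $W$ is differentiable, these agree, and the ARUM probabilities are the gradient of the mean.

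Choose $v$ with $\sum_sW(V_s+v\one)=1$, and put $q_s=\mu\nabla W(V_s+v\one)\ge0$. Homogeneity gives $|q_s|=W(V_s+v\one)$ and shows that $q$ is the gradient just described. By Eq.~\eqref{eq:conj} and conjugate duality, $q_s$ maximizes $q^\top(V_s+v\one)-\Lambda_0(q)$. Thus $q$ also solves Eq.~\eqref{eq:pum}.

\paragraph{Part (b), necessity.}
Take $W$ from part (a). We read a distribution function from the share of an outside option, as in Armstrong and Vickers (2015). Let $K=2$, with shock vectors $Z_1,Z_2$ and utilities $(V,0)$. The share of the second block is $W(0)/\{W(0)+W(V)\}$. Therefore the vector
\[
Z_1-\big(\max_iZ_{2i}-\mu\log W(0)\big)\one
\]
has distribution function $1/\{1+W(-z)\}$. The componentwise maximum of $n$ independent copies, minus $\mu\log n\,\one$, has distribution function
\[
\{1+W(-z)/n\}^{-n}\longrightarrow\exp\{-W(-z)\}.
\]
The limit is continuous and assigns nonnegative mass to rectangles. It tends to zero or one whenever $1/\{1+W(-z)\}$ does. Hence it is a distribution function, and $W$ is a GEV generator.

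As shown above, $W$ is then convex. For interior $q$, the vector $V$ from part (a) satisfies $q=\mu\nabla W(V)$ and $\Lambda_0(q)=q^\top V-\mu W(V)$, which gives Eq.~\eqref{eq:conj}. Both sides are closed convex functions, so the equality extends to the boundary along segments.

\subsection{Proof of Theorem~\ref{thm:nest}}\label{app:nest}

\paragraph{Entropic form.}
Fix $t\in(0,1]$ and put $D_E(y)=\Phi_E(ty)-t\Phi_E(y)$. By Eq.~\eqref{eq:hom}, $\sum_ED_E(q(E))$ is linear in $q$. Fix $E$. For each $E'\ne E$, choose a direction $u$ with $u(E')=0$ and $u(E)=1$. Differentiate, in the sense of distributions on the interior of $\Delta^-(A)$, along each of these directions and twice more along a direction with $u(E)=1$. Every term except the one for $E$ vanishes. Thus $D_E$ is a polynomial of degree at most $|\cN|$, and $D_E(0)=0$.

Put $\psi(y)=\Phi_E(y)/y$. Then $\psi(ty)-\psi(y)=\sum_{r<|\cN|}a_r(t)y^r$, and composing two dilations gives
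\[
a_r(tt')=a_r(t)\,t'^{\,r}+a_r(t').
\]
For $r\ge1$, symmetry in $t$ and $t'$ shows that $a_r(t)$ is a constant multiple of $t^r-1$. Setting $y=1$ then shows that $a_0$ is continuous, so $a_0(t)=c_E\log t$. It also gives $\Phi_E(y)=c_Ey\log y+P_E(y)$ for a polynomial $P_E$. Convexity near zero forces $c_E\ge0$.

With $P(q)=\sum_EP_E(q(E))$, Eq.~\eqref{eq:hom} becomes
\[
P(tq)-tP(q)=t\log t\,\Big\{\mu|q|-\sum_Ec_Eq(E)\Big\}.
\]
The left side is a polynomial in $t$, so both sides vanish. Thus $P$ is linear and Eq.~\eqref{eq:ent} holds.

\paragraph{Transitivity.}
Suppose that $i,j$ share a nest with positive coefficient, that $j,l$ do also, and that $i,l$ do not. On $\{i,j,l\}$, Eq.~\eqref{eq:ent} has combined coefficients $b_i,b_j,b_l\ge0$ on the singletons and $b_{ij},b_{jl}>0$ on the two pairs. The equal sums give $b_i=b_j+b_{jl}>0$. Regard this formula as a function on $\R_+^3$. Take $q$ with positive coordinates, and let $V$ be the gradient at $q$.

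Let $q'$ maximize the same objective on $\R_+^{\{i,j\}}$ after $l$ is removed. It exists and has positive coordinates, because both remaining singleton entropy terms have positive coefficients. The first-order conditions give
\begin{align*}
b_i\log\frac{q_i'}{q_i}+b_{ij}\log\frac{q_i'+q_j'}{q_i+q_j}&=0,\\
b_j\log\frac{q_j'}{q_j}+b_{ij}\log\frac{q_i'+q_j'}{q_i+q_j}+b_{jl}\log\frac{q_j'}{q_j+q_l}&=0.
\end{align*}
If $q_i'\ge q_i$, the first equation gives $q_i'+q_j'\le q_i+q_j$, and hence $q_j'\le q_j$. The left side of the second equation is then negative. Therefore $q_i'<q_i$.

A common utility shift $v$ multiplies both maximizers by $e^{v/\mu}$. Add an alternative from another copy, with response $\min\{1,Te^{v/\mu}\}$. Removing $l$ changes the probability of $i$ from $q_i/(T+|q|)$ to $q_i'/(T+|q'|)$, a strict decrease for large $T$. No random ranking allows this.

\paragraph{Trees.}
Attach the maximal nests of all copies to a root with scale $\mu$. Give each nest the scale $\mu_E=\mu-\sum_{E'\supseteq E}c_{E'}$. These scales do not increase down the tree, and they vanish at the leaves. They are positive at internal nodes, since otherwise $\Lambda_0$ would be linear under transfers of probability within such a node. Writing $y_u$ for the share of node $u$, Eq.~\eqref{eq:ent} telescopes to
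\[
\sum_{u\text{ internal}}\mu_u\sum_{c\text{ child of }u}y_c\log(y_c/y_u).
\]
Maximizing from the leaves upward gives logit conditional shares with log-sum inclusive values, as in Verboven (1996). The linear term supplies alternative-specific constants. Nested logit with positive scales that do not increase down the tree is a GEV model, and hence an ARUM (McFadden, 1978).

\subsection{Proof of Theorem~\ref{thm:mixed}}\label{app:mixed}

\paragraph{Necessity.}
On menus inside one group, $\Psi$ is constant. Theorem~\ref{thm:gev}(a) therefore gives $h(q)=\mu q\log q$ plus an irrelevant linear term. For a menu meeting all groups, put $w_g=\sum_{i\in S:\,g(i)=g}e^{V_i/\mu}$. Shares within groups are logit, and the group shares $y(w)$ uniquely attain
\[
U(w)=\max_{y\ge0,\,|y|=1}\Big\{\sum_gy_g\log(w_g/y_g)-\Psi(y)/\mu\Big\}.
\]
Thus $p_i=e^{V_i/\mu}f_{g(i)}(w)$, where $f_g=y_g/w_g=\partial_gU$ is continuous and homogeneous of degree $-1$.

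For any set $T$ of additional alternatives, the Block--Marschak sum $\sum_{J\subseteq T}(-1)^{|J|}p_i(V;S\cup J)$ is nonnegative. It is the probability that $i$ is best in $S$ and is below every member of $T$. The number, groups, and utilities of these alternatives are arbitrary. Hence every $r$-fold forward coordinate difference of $f_g$, multiplied by $(-1)^r$, is nonnegative.

By the multivariate Bernstein--Widder theorem, a nonnegative continuous function on $(0,\infty)^G$ with this property is the Laplace transform of a unique positive measure on $[0,\infty)^G$ (Berg, Christensen, and Ressel, 1984, Chapter 4, applied to translates). Write $f_g(w)=\int e^{-w^\top z}\nu_g(dz)$ and $\nu=\sum_g\nu_g$.

Since $\partial_{g'}f_g=\partial_gf_{g'}$, uniqueness gives $z_{g'}\nu_g=z_g\nu_{g'}$. Summing over $g'$ gives $|z|\nu_g=z_g\nu$. Homogeneity and uniqueness give $\nu(cB)=c\,\nu(B)$ for $c>0$ and Borel $B$. Thus $\nu(\{0\})=0$, and in the coordinates $z=r\xi$ with $|\xi|=1$, we have $\nu=dr\otimes\mathsf Q(d\xi)$ for a finite measure $\mathsf Q$. Integrating over $r$ gives
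\[
f_g(w)=\int\frac{\xi_g}{\xi^\top w}\,\mathsf Q(d\xi).
\]
The identity $\sum_gw_gf_g(w)=1$ shows that $\mathsf Q$ is a probability measure. This proves Eq.~\eqref{eq:mixed}.

\paragraph{Sufficiency.}
Fix $n$ and $V$, and add to each group one auxiliary alternative with utility $-t$. Rank all alternatives by $V_i+\mu\log\xi_{g(i)}+\mu Z_i$, where the $Z_i$ are independent standard Gumbel variables, and put those with $\xi_{g(i)}=0$ last in a fixed order. By Eq.~\eqref{eq:mixed}, this ranking is exact on all menus that contain the auxiliary alternatives. As $t\to\infty$, the probabilities on each augmented nonempty menu tend to $p(V;S)$, and the auxiliary shares tend to zero. Deleting the auxiliary alternatives from the ranking therefore reproduces all original menus with error tending to zero. Hence $\zeta(\Lambda)=0$.

\end{document}
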